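# How Much Can Model and Feature Joint Learning Gain? A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Related tasks can share a central hyperplane, a feature representation, or both, as in the joint method of Li, Tian, Liu and Tao. We determine how much sharing both can gain over the better of sharing one. We consider linear regression with fixed inputs and Gaussian noise, and measure worst-case prediction error over their hypothesis class. The two competitors are the best method that shares one norm-bounded hyperplane through Lipschitz rules, and the best method that runs independent ridge regressions with one learned kernel. For $T$ tasks whose input Gram matrices agree within a factor $\kappa$, the largest possible gain is $\min\{\kappa,T^{1/4}\}$, up to universal constants. Thus no estimator gains more than a constant when the tasks have common inputs, or more than order $T^{1/4}$ on any inputs. We also construct a dataset on which the constrained joint method gains order $T^{1/4}$.

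## 1 Introduction

A multi-task method must decide what information passes between tasks. The two classical choices are a common model and common features.

In model learning, each task is fitted around a shared hyperplane. Evgeniou and Pontil penalized the squared distance to that hyperplane [Evgeniou and Pontil, 2004]. Later work made this approach adaptive and robust, with minimax guarantees [Duan and Wang, 2023], and weakened its assumptions on the inputs [Kim, 2026]. Solnon compared the oracle risks of multi-task and single-task kernel ridge regression [Solnon, 2013].

In feature learning, the tasks are fitted independently in a shared representation. The convex formulation of [Argyriou *et al.*, 2008] amounts to trace norm regularization. Its risk has been bounded through global and local Rademacher complexities [Pontil and Maurer, 2013; Yousefi *et al.*, 2018] and with few examples per task [Boursier *et al.*, 2022]. Minimax rates for low-rank models are known under conditions on the inputs [Rohde and Tsybakov, 2011; Cai *et al.*, 2026].

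Li et al. argued that each choice is inadequate alone, and combined them in model and feature joint learning (MFJL) [Li *et al.*, 2015; Li *et al.*, 2018]. They supported this with experiments and a generalization bound. An upper bound cannot show that the combination is necessary, or limit what a better combination might achieve. To our knowledge, neither question has been answered.

In this paper we answer both for fixed-design Gaussian regression, with the two families of methods defined in Section 2.2. Let $R^*$ be the minimax total prediction error over the MFJL class, in units of the noise variance. We prove that, on all inputs, model learning achieves $O(R^*+(R^*)^{4/3})$ and feature learning achieves $O(R^*\log(2T)+T)$. The first bound is effective when $R^*\le T^{3/4}$ and the second when $R^*\ge T^{3/4}$. Together they limit the gain of any estimator to $O(T^{1/4})$. An explicit dataset attains this limit, and we also find the exact dependence on the imbalance between tasks.

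The main step is the exponent $4/3$. It is sharp, carries no logarithmic factor, and needs no assumption on the dimension, the sample sizes or the input covariances.

## 2 Model learning, feature learning and joint learning

Throughout, $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the trace norm, and $P_E$ for the orthogonal projection onto $E$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros.

### 2.1 The formulation

Task $t\in\{1,\dots,T\}$ has fixed inputs $X_t\in\mathbb R^{d\times m_t}$, Gram matrix $\Sigma_t=X_tX_t^\top$, and outputs

$$Y_t=X_t^\top v_t+\xi_t,\qquad \xi_t\sim N(0,I)\ \text{independently}.$$

Other noise levels follow by rescaling. The inputs are *$\kappa$-balanced* if $\Sigma\preceq\Sigma_t\preceq\kappa\Sigma$ for some $\Sigma\succeq0$ and all $t$. By convention, all inputs are $\infty$-balanced.

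The minimum of $\|U^\top W\|_{2,1}$ over orthogonal $U$ is $\|W\|_*$ [Argyriou *et al.*, 2008]. The class in problem (15) of [Li *et al.*, 2015] is therefore

$$\mathcal V=\{V=w_0\mathbf 1+W:\ \|w_0\|\le b,\ \|W\|_*\le a\},\tag{1}$$

where $V=[v_1,\dots,v_T]$, $\mathbf 1$ is a row of ones, $a=\sqrt{T/\gamma}$ and $b=1/\sqrt\beta$. Put $\theta(V)=(X_t^\top v_t)_{t\le T}$ and $\Theta=\theta(\mathcal V)$. This set is compact, convex and symmetric. The constrained MFJL estimator solves

$$\min_{V\in\mathcal V}\|Y-\theta(V)\|^2.\tag{2}$$

The *risk* of an estimator $\hat\theta$ is $\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2$. Estimators may depend on the inputs and on $a,b$. Let $R^*$ be the infimum of the risk over all estimators, and let $R_J$ be the risk of (2).

### 2.2 Two families of methods

**Definition 1.** *A model learning method computes a hyperplane $\hat w_0$ with $\|\hat w_0\|\le b$ from all the data, in any way. It returns $\hat\theta_t=\psi_t(Y_t,X_t^\top\hat w_0)$, where each $\psi_t$ is a fixed rule that is 1-Lipschitz in its second argument.*

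This family contains all single-task methods. It also contains least squares with a penalty $\omega_0(w_0)+\sum_t\omega_t(v_t-w_0)$, where the $\omega_t$ are convex and $\|w_0\|\le b$. Indeed, given $z=X_t^\top\hat w_0$, the fit is $z+\operatorname{prox}_t(Y_t-z)$ for a proximal map $\operatorname{prox}_t$, and $I-\operatorname{prox}_t$ is 1-Lipschitz. Methods that also learn a covariance or several clusters are outside the definition.

**Definition 2.** *A feature learning method computes a matrix $\hat D\succeq0$ from all the data, in any way. Each task then minimizes $\|Y_t-X_t^\top v\|^2+\langle v,\hat D^+v\rangle$ over $v\in\operatorname{range}(\hat D)$. Its fit is*

$$\hat\theta_t=Q_t(\hat D)Y_t,\qquad Q_t(D)=I-(I+X_t^\top DX_t)^{-1}.$$

This family contains the method of [Argyriou *et al.*, 2008] under any tuning rule. Let $R_M$ and $R_F$ be the infima of the risk over the two families.

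### 2.3 The largest possible gain

**Theorem 1.** *Let $T\ge1$, $1\le\kappa\le\infty$ and $\Gamma=\min\{\kappa,T^{1/4}\}$.*

*(i) For all $\kappa$-balanced inputs and all $a,b>0$,*

$$\min\{R_M,R_F\}\lesssim\Gamma R^*.$$

*(ii) There are $\kappa$-balanced inputs of unit length, and radii $a,b$, for which*

$$\min\{R_M,R_F\}\gtrsim\Gamma R^*>0.$$

*(iii) If $\kappa\ge\sqrt T$ and $T$ exceeds a universal constant, they can be chosen so that $\min\{R_M,R_F\}\gtrsim T^{1/4}R_J$.*

Part (i) is proved in Section 3, and parts (ii) and (iii) in Section 4.

## 3 Theoretical Analysis

Part (i) follows from one comparison for each family.

**Theorem 2.** *For all inputs, $R_M\lesssim R^*+(R^*)^{4/3}$. If the inputs are $\kappa$-balanced with $\kappa<\infty$, and $R^*\le10^{-4}T$, then also $R_M\lesssim\kappa R^*$.*

**Theorem 3.** *For $\kappa$-balanced inputs, $R_F\lesssim R^*\log(2\min\{\kappa,T\})+T$. This is achieved with a matrix $\hat D$ that is unchanged when the outputs of any task are negated.*

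**Remark 1.** *The invariance in Theorem 3 means that the feature learner cannot use agreement in sign between tasks. It treats the central hyperplane as one more feature, at the cost of one coefficient per task.*

*Proof of Theorem 1(i).* If $R^*\ge10^{-4}T/\Gamma$, apply Theorem 3 and note that $\min\{\kappa,T\}\le\Gamma^4$. Otherwise, if $\Gamma=\kappa$, apply the second bound of Theorem 2. If $\Gamma=T^{1/4}$, then $(R^*)^{1/3}\le\Gamma$ and the first bound applies. ∎

### 3.1 Consequences of a small minimax risk

We start with two standard lower bounds. The *leverage* of a column $z$ of a matrix $Z$ is $z^\top(I+ZZ^\top)^{-1}z$. It is at most 1 and does not decrease when other columns are deleted. All leverages are at least $1/2$ if $Z^\top Z\succeq I$.

**Lemma 1.** *(a) If $Z$ has $n$ columns, each of leverage at least $1/2$, and $Zc\in4\Theta$ whenever $\|c\|_\infty\le1$, then $R^*\ge n/(32\pi^2)$.*

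*(b) If $\Theta$ contains $N\ge2$ points with pairwise distances in $[\rho,4\rho]$, then $R^*\ge\min\{\rho^2,\log N\}/512$.*

*Proof.* (a) Let $\theta=Zc$, where the coordinates of $c$ are independent with density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. This density has Fisher information $16\pi^2$. Put $G=Z^\top Z$. By the van Trees inequality [Van Trees, 1968], the posterior mean of $c$ has error covariance at least $(G+16\pi^2I)^{-1}$. Hence

$$R^*\ge\operatorname{tr}G(G+16\pi^2I)^{-1}\ge\frac{\operatorname{tr}G(G+I)^{-1}}{16\pi^2}.$$

The last trace is the sum of the leverages.

(b) Shrink the points towards zero so that the lower distance bound $\rho_0$ satisfies $\rho_0^2=\min\{\rho^2,(\log N)/32\}$. The pairwise Kullback–Leibler divergences are now at most $(\log N)/4$. Every test errs with probability at least $1/4$ at some point, by Fano's inequality for $N\ge4$ and Pinsker's inequality for $N\le3$ [Cover and Thomas, 2006]. Thus $R^*\ge\rho_0^2/16$. ∎

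For the rest of this section, fix the integer

$$r=\lfloor8192R^*\rfloor+1.$$

Lemma 1 gives two facts.

**(A)** No matrix $Z$ with at least $r$ columns satisfies the hypotheses of Lemma 1(a).

**(B)** If $\rho^2\ge r/16$, a subset of $\Theta$ with pairwise distances in $[\rho,4\rho]$ has fewer than $e^r$ points.

**Lemma 2.** *Let $n_t(j)$ count the eigenvalues of $a^2\Sigma_t$ that are at least $r^2/j$.*

*(a) $b^2\lambda_r(\sum_t\Sigma_t)<r$.*

*(b) For every integer $1\le j\le r$,*

$$\sum_{t:\,n_t(j)>j}n_t(j)<r,\qquad\#\{t:n_t(j)\ge1\}\le5re^{2j}.$$

*(c) Suppose $\Sigma_t\succeq\Sigma\succeq0$ for all $t$. With $n=\min\{r,T\}$ and $k=\lceil r/n\rceil$, we have $a^2\lambda_k(\Sigma)\le4r^2/n$.*

*Proof.* In each case we assume the contrary.

(a) Take the top $r$ unit eigenvectors $u_i$ of $\sum_t\Sigma_t$. The columns $\theta(bu_i\mathbf 1/\sqrt r)$ are orthogonal, have length at least 1, and contradict (A).

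(b) Select $r$ pairs $(t,u)$, where $n_t(j)>j$ and $u$ is one of the counted orthonormal eigenvectors. Exhaust each task before starting the next, so that at most $2r/j$ tasks are used. Consider the matrices $(a\sqrt j/r)ue_t^\top$. Any combination of them with coefficients in $[-1,1]$ has rank at most $2r/j$ and Frobenius norm at most $a\sqrt{j/r}$. Its trace norm is therefore at most $\sqrt2a$. Their images under $\theta$ are orthogonal and have length at least 1, contradicting (A).

For the second claim, each counted task supplies a vector of length $r/\sqrt j$ in $\Theta$, and these vectors are orthogonal. Form $k=\lceil r/j\rceil$ disjoint groups of $q=\lceil4e^{2j}\rceil$ vectors. A word in $\{1,\dots,q\}^k$ selects one vector from each group, and their average lies in $\Theta$. Greedy selection gives at least

$$q^k/(2^kq^{k/2})\ge e^{jk}\ge e^r$$

words at pairwise Hamming distance at least $k/2$. The squared distances between their averages lie in $[r^2/(jk),2r^2/(jk)]$. Since $r^2/(jk)\ge r/2$, this contradicts (B).

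(c) Take the top $k$ unit eigenvectors $u_i$ of $\Sigma$, and the matrices $\lambda_k^{-1/2}u_ie_t^\top$ with $t\le n$. Their $kn\ge r$ images satisfy $Z^\top Z\succeq I$. Combinations with coefficients in $[-1,1]$ have trace norm at most $k\sqrt{n/\lambda_k}\le2r/\sqrt{n\lambda_k}\le a$. This contradicts (A). ∎

The next lemma is the key step. After fewer than $r$ directions are removed in total, no feature has a large effect on many tasks. The log-determinant potential in its proof is borrowed from optimal design [Kiefer and Wolfowitz, 1960].

**Lemma 3.** *There are subspaces $E_t\subseteq\operatorname{range}(X_t^\top)$ with $\sum_t\dim E_t<r$ and the following property. For every unit vector $u$ and every $1\le n\le\min\{r,T\}$, the $n$-th largest of the numbers*

$$s_t(u)=a\operatorname{dist}(X_t^\top u,E_t)$$

*is at most $3r/\sqrt n$.*

*Proof.* Consider finite lists of pairs $(u_i,c_i)$, where $u_i\in\mathbb R^d$ is a unit vector and $c_i\in\mathbb R^T$ has $\|c_i\|_0\le r$ nonzero entries. Let $Z$ have a column $\theta(c_{it}u_ie_t^\top)$ for each nonzero entry $c_{it}$. Give the list the score

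$$\log\det(I+ZZ^\top)-\sum_i\Big(\|c_i\|_0+\frac ra\|c_i\|\Big).$$

The empty list has score zero, and pairs with $c_i=0$ can be dropped. The first term grows at most logarithmically in $\sum_i\|c_i\|$. Lists with nonnegative score therefore have bounded length and bounded entries. The score is upper semicontinuous, so some list maximizes it. Fix such a list, and let $\ell_{it}$ be its leverages.

Setting one nonzero entry to zero reduces the first term by $-\log(1-\ell_{it})$ and the penalty by at least 1. Hence $\ell_{it}\ge1-1/e>1/2$. Differentiating the score with respect to the scale of $c_i$ gives

$$\frac ra\|c_i\|=2\sum_{t:\,c_{it}\ne0}\ell_{it}\le2\|c_i\|_0.\tag{3}$$

Suppose the list has at least $r$ nonzero entries. Its shortest initial segment with at least $r$ such entries has fewer than $2r$. By (3), $\sum_i\|c_i\|\le4a$ on this segment. A combination of its columns with coefficients in $[-1,1]$ equals $\theta(\sum_iu_i\tilde c_i^\top)$ with $\|\tilde c_i\|\le\|c_i\|$, and so lies in $4\Theta$. This contradicts (A).

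Now put $E_t=\operatorname{span}\{X_t^\top u_i:c_{it}\ne0\}$, so that $\sum_t\dim E_t<r$. The matrix $ZZ^\top$ is block diagonal, and its $t$-th block $K_t$ has range $E_t$. Thus $(I+K_t)^{-1}\succeq P_{E_t^\perp}$.

Given a set $J$ of $n$ tasks, append the pair $(u,c)$, where $c$ equals $a\sqrt n/r$ on $J$ and zero elsewhere. The penalty increases by $2n$, so maximality gives

$$\sum_{t\in J}\log\big(1+ns_t(u)^2/r^2\big)\le2n.$$

Some $t\in J$ therefore has $ns_t(u)^2/r^2\le e^2-1<9$. ∎

### 3.2 A model learning method

We now prove Theorem 2. If $R^*<10^{-3}$, Lemma 1(b) applied to $\pm\theta$ shows that $\|\theta\|^2\le128R^*$ on $\Theta$, and the zero estimator suffices. We may therefore assume that $r\le9192R^*$.

**The method.** We use a form of block thresholding [Cai, 1999]. Let $h$ be the largest power of two not exceeding $r^{2/3}$. For $j=1,2,4,\dots,h$, let $F_{tj}$ be spanned by the eigenvectors of

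$$a^2P_{E_t^\perp}X_t^\top X_tP_{E_t^\perp}$$

with eigenvalues in $[r^2/j,2r^2/j)$. For $j=1$ omit the upper limit. By Lemma 3 with $n=1$, all these eigenvalues are at most $9r^2$. For every unit $u$, it follows that

$$a\|P_{F_{tj}}X_t^\top u\|\le\min\{s_t(u),\,3r/\sqrt j\}.\tag{4}$$

Since $X_tP_{E_t^\perp}X_t^\top\preceq\Sigma_t$, we have $\dim F_{tj}\le n_t(j)$. Call a nonzero block *heavy* if its dimension exceeds $j$, and *light* otherwise. By Lemma 2(b), the heavy blocks at level $j$ have total dimension less than $r$, and there are at most $5re^{2j}$ light blocks at that level.

Put $\mu_j=6\sqrt{j+\log r}$ and $S_t=E_t\oplus\bigoplus_jF_{tj}\subseteq\operatorname{range}(X_t^\top)$. Define

$$\Omega(x)=\sum_{(t,j)\ \mathrm{light}}\mu_j\|P_{F_{tj}}x_t\|.$$

Let $H$ be spanned by the top $\min\{r-1,d\}$ eigenvectors of $\sum_t\Sigma_t$. The method solves

$$\min_{w\in H,\ \|w\|\le b,\ x_t\in S_t}\ \sum_t\|Y_t-X_t^\top w-x_t\|^2+2\Omega(x)\tag{5}$$

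and returns $\hat\theta_t=X_t^\top\hat w+\hat x_t$. For fixed $w$, the problem is convex and separates over tasks. It therefore satisfies Definition 1.

**Approximation.** We claim that for every $\theta=\theta(w_0\mathbf 1+W)\in\Theta$, some feasible $(\bar w,\bar x)$ has a fit $\bar\theta$ with

$$\|\bar\theta-\theta\|^2+\Omega(\bar x)\lesssim r^{4/3}.\tag{6}$$

Take $\bar w=P_Hw_0$. By Lemma 2(a), its squared approximation error is at most $r$.

For the offsets, convexity lets us assume that $W=au\alpha^\top$ with $u,\alpha$ unit vectors. Order the tasks by decreasing $s_t(u)$. Let $\bar x_t$ be the projection of $a\alpha_tX_t^\top u$ onto $S_t$ if $t\le h$, and onto $E_t$ otherwise. The squared error in task $t$ is at most $\alpha_t^2r^2/h$ in the first case. By Lemma 3, it is at most $9\alpha_t^2r^2/h$ in the second. The total is at most $18r^{4/3}$.

By (4), Lemma 3 and the Cauchy–Schwarz inequality,

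$$\Omega(\bar x)\le\sum_j\mu_j\Big(\sum_{t\le h}\frac{9r^2}{\max\{t,j\}}\Big)^{1/2}\le3r\sum_j\mu_j\sqrt{1+\log(h/j)}.$$

As $j$ ranges over powers of two, this is $\lesssim r(\sqrt h+\log^2(2r))\lesssim r^{4/3}$. This proves (6).

**Estimation.** Let $L$ be spanned by the vectors $\theta(w\mathbf 1)$ with $w\in H$, all the $E_t$, and all heavy blocks. Then $\dim L\le r(3+\log_2h)\lesssim r^{4/3}$.

For a light block, $\|P_{F_{tj}}(P_{L^\perp}\xi)_t\|$ is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt j$. By Gaussian concentration, it exceeds $\mu_j$ with probability at most $e^{-25(j+\log r)/2}$. These probabilities sum to less than $1/4$ over all light blocks. With probability at least $1/2$, therefore, none of these events occurs and $\|P_L\xi\|^2\le4\dim L$.

The difference $\hat\theta-\bar\theta$ is an element of $L$ plus the light components of $\hat x-\bar x$. On the event just described,

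$$\langle\xi,\hat\theta-\bar\theta\rangle\le2\sqrt{\dim L}\,\|\hat\theta-\bar\theta\|+\Omega(\hat x)+\Omega(\bar x).$$

Optimality in (5) gives

$$\|\hat\theta-\theta\|^2\le\|\bar\theta-\theta\|^2+2\langle\xi,\hat\theta-\bar\theta\rangle+2\Omega(\bar x)-2\Omega(\hat x).$$

Combining the two inequalities yields

$$\|\hat\theta-\theta\|^2\lesssim\|\bar\theta-\theta\|^2+\Omega(\bar x)+\dim L.\tag{7}$$

The map $Y\mapsto\hat\theta$ is the proximal map of a closed convex function. Hence $\|\hat\theta-\theta\|$ is 1-Lipschitz in $\xi$. Concentration about the median turns (7) into the same bound in expectation, up to an additive constant. With (6), this gives $R_M\lesssim r^{4/3}$.

For the second bound of Theorem 2, the hypothesis implies $r\le T$. Lemma 2(c) then gives $\|\theta(W)\|^2\le\kappa a^2\lambda_1(\Sigma)\le4\kappa r$. Solve (5) with $x=0$ and take $L=\{\theta(w\mathbf 1):w\in H\}$. The same argument gives risk $\lesssim\kappa r$. ∎

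### 3.3 A feature learning method

We next prove Theorem 3. Write $\Lambda=\log(2\min\{\kappa,T\})$. It suffices to achieve risk $\lesssim r\Lambda+T$.

**A kernel for each hypothesis.** Let $n,k$ be as in Lemma 2(c). If $\kappa<\infty$, enlarge each $E_t$ by the images under $X_t^\top$ of the top $\min\{k-1,d\}$ eigenvectors of $\Sigma$. This adds at most $(k-1)T<r$ dimensions and ensures that $s_t(u)^2\le4\kappa r^2/n$. Together with Lemma 3, it gives, for every unit $u$,

$$\sum_ts_t(u)^2\le\sum_{t\le n}\min\Big\{\frac{9r^2}t,\frac{4\kappa r^2}n\Big\}+9rT\lesssim r^2\Lambda+rT.\tag{8}$$

For $\kappa=\infty$, (8) holds without the enlargement.

For $\eta\in\Theta$, fix a representation $\eta=\theta(w_0\mathbf 1+W)$ as in (1), and a singular value decomposition $W=\sum_i\sigma_iu_i\alpha_i^\top$. Define

$$D_\eta=w_0w_0^\top+\frac ar\sum_i\sigma_iu_iu_i^\top.$$

Let $Q_\eta$ be block diagonal with blocks $Q_t(D_\eta)$. Use $Q_t\preceq I$ on the span of $E_t$ and $X_t^\top w_0$, and $Q_t\preceq X_t^\top D_\eta X_t$ on its orthogonal complement. By (8),

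$$\operatorname{tr}Q_\eta\le T+2r+\frac1{ar}\sum_i\sigma_i\sum_ts_t(u_i)^2\lesssim r\Lambda+T.\tag{9}$$

Let $\Phi$ have columns $w_0$ and $\sqrt{a\sigma_i/r}\,u_i$, and put $B_t=X_t^\top\Phi$. Then $\eta_t=B_tc_t$ for vectors with $\sum_t\|c_t\|^2\le T+r$. Moreover,

$$(I-Q_t(D_\eta))\eta_t=(I+B_tB_t^\top)^{-1}B_tc_t$$

has norm at most $\|c_t\|$. Writing $\varepsilon\eta=(\varepsilon_t\eta_t)_t$ for $\varepsilon\in\{\pm1\}^T$, we obtain

$$\|(I-Q_\eta)\varepsilon\eta\|^2\le T+r.\tag{10}$$

**Selecting the kernel.** We use the local entropy method of [Le Cam, 1973]; see [Neykov, 2023] for its form on convex sets. Let $\mathcal N$ be a maximal $\sqrt r$-separated subset of $\Theta$. Choose $\hat\eta\in\mathcal N$ to minimize $\min_\varepsilon\|Y-\varepsilon\eta\|$, breaking ties in a fixed order. Set $\hat D=D_{\hat\eta}$. This matrix has the required sign invariance.

If $\rho^2\ge r/16$, a subset of $\Theta$ of diameter at most $4\rho$ splits into at most $e^r$ pieces of diameter at most $2\rho$. To see this, apply (B) to a maximal $\rho$-separated subset. Iterating, a subset of $\mathcal N$ of diameter at most $2^i\sqrt r$ has at most $e^{(i+1)r}$ points.

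Fix the true $\theta$. For a candidate $(\eta,\varepsilon)$, write $z=\varepsilon\eta$ and $\delta=\|z-\theta\|$. At most $2^Te^{(i+2)r}$ candidates have $\delta\le2^i\sqrt r$. Summing over these shells gives

$$\log\sum_{\eta,\varepsilon}e^{-\delta^2/32}\lesssim r+T.$$

Consider the random variables

$$M_1=\max_{\eta,\varepsilon}\Big(\frac{\langle\xi,z-\theta\rangle}4-\frac{\delta^2}{16}\Big),\qquad M_2=\max_{\eta,\varepsilon}\Big(\frac{\|Q_\eta\xi\|^2}4-\frac{\delta^2}{32}\Big).$$

We have $\mathbb Ee^{\langle\xi,z-\theta\rangle/4}=e^{\delta^2/32}$. Since $0\preceq Q_\eta\preceq I$, we also have $\mathbb Ee^{\|Q_\eta\xi\|^2/4}\le e^{\operatorname{tr}Q_\eta/2}$. Jensen's inequality and (9) give $\mathbb EM_1\lesssim r+T$ and $\mathbb EM_2\lesssim r\Lambda+T$.

Let $\hat z$ be the selected candidate, with distance $\hat\delta$. Let $z_0\in\mathcal N$ be within $\sqrt r$ of $\theta$. From $\|Y-\hat z\|\le\|Y-z_0\|$ we obtain

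$$\hat\delta^2\le r+8M_1+\hat\delta^2/2-2\langle\xi,z_0-\theta\rangle.$$

Thus $\mathbb E\hat\delta^2\lesssim r+T$. The bound on $M_2$ then gives $\mathbb E\|Q_{\hat\eta}\xi\|^2\lesssim r\Lambda+T$. Finally,

$$Q_{\hat\eta}Y-\theta=Q_{\hat\eta}\xi-(I-Q_{\hat\eta})(\theta-\hat z)-(I-Q_{\hat\eta})\hat z.$$

We have bounded the first two terms, and (10) bounds the third. ∎

## 4 A dataset that attains the gain

Let $k$ exceed a sufficiently large universal constant. Take integers $T\ge16k^4$ and $k\le q\le k^2$, and put

$$d=k^2,\qquad a=d/\sqrt q,\qquad b=1.$$

The first $d$ tasks are *rich*: their inputs consist of $q$ copies of each standard basis vector of $\mathbb R^d$. The others are *poor* and have $X_t=I$. These inputs have unit length and are $q$-balanced. The rich tasks will need common features, while the poor tasks will need a common hyperplane.

Our lower bound covers two further kinds of estimator. Affine estimators include multi-task kernel ridge regression with any fixed kernel. An estimator is *sign-equivariant* if negating $Y_t$ negates $\hat\theta_t$ and leaves the other fits unchanged. This allows nonlinear task predictors on top of a learned representation.

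**Theorem 4.** *On this dataset,*

$$R^*\lesssim k^3,\qquad R_J\lesssim k^3+a\sqrt T.$$

*There is a single prior on $\mathcal V$ under which every model learning, feature learning, affine or sign-equivariant estimator has expected squared error $\gtrsim k^4$.*

*Proof of Theorem 1(ii) and (iii).* Take $k=\lfloor\Gamma/2\rfloor$. If $k$ is below the required constant, (ii) follows from $\min\{R_M,R_F\}\ge R^*$ on any common unit inputs. Otherwise use $q=k$. For (iii), use $q=k^2\le\sqrt T$. Then $a=k$ and $T\le256k^4$, so $R_J\lesssim k^3$. ∎

### 4.1 Joint learning

Let $L=\{\theta(w\mathbf 1):w\in\mathbb R^d\}$ and $G(\xi)=[X_1\xi_1,\dots,X_T\xi_T]$. For $\hat\theta,\bar\theta\in\Theta$, trace norm duality gives

$$\langle\xi,\hat\theta-\bar\theta\rangle\le\|P_L\xi\|\,\|\hat\theta-\bar\theta\|+2a\|G(P_{L^\perp}\xi)\|.$$

Since $P_L\xi$ is centered and independent of $P_{L^\perp}\xi$, Jensen's inequality gives $\mathbb E\|G(P_{L^\perp}\xi)\|\le\mathbb E\|G(\xi)\|$. Comparing the least squares solution with any fixed feasible $\bar\theta$, we obtain

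$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\|\bar\theta-\theta\|^2+d+a\,\mathbb E\|G(\xi)\|.\tag{11}$$

A standard Gaussian $d\times n$ matrix has expected norm at most $\sqrt d+\sqrt n$ [Davidson and Szarek, 2001]. Hence $\mathbb E\|G(\xi)\|\le2\sqrt{qd}+\sqrt d+\sqrt T$. Since $a\sqrt{qd}=k^3$, taking $\bar\theta=\theta$ proves the bound on $R_J$.

To bound $R^*$, solve (2) with the offsets of poor tasks fixed at zero. Then (11) holds with only the rich columns of $G$. Deleting the true poor offsets preserves feasibility and has squared error at most $a^2=k^4/q\le k^3$. Thus $R^*\lesssim k^3$.

### 4.2 Model learning

We first define the prior. Put $p=64$ and $w_0=e_1$. Form $p$ disjoint groups of $\lfloor d/p\rfloor$ rich tasks. Draw independent uniform vectors $u_1,\dots,u_p\in\{\pm1\}^d$ and independent uniform signs $\varepsilon_t$. A task in group $g$ has offset

$$w_t=\varepsilon_tu_g/\sqrt{pq}.$$

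All other offsets are zero. Each group contributes a rank-one matrix of norm at most $d/(p\sqrt q)$, so $\|W\|_*\le a$. In the orthonormal coordinates $X_t^\top e_i/\sqrt q$, each nonzero offset has entries $\pm p^{-1/2}$.

Consider a model learning method. Round $\hat w_0$ to a net of the unit ball with radius $1/(4\sqrt p)$ and at most $(1+8\sqrt p)^d$ points. Since $q\le d$, this changes each rich task's fit by at most $\frac14\sqrt{d/p}$.

Choose one task from each group. Their offsets contain $pd$ independent uniform signs. Their rounded fits depend only on their own outputs and on the rounded hyperplane. The mutual information between the signs and these fits is therefore at most

$$\frac d2+d\log(1+8\sqrt p)\le\frac{pd}8.\tag{12}$$

Subtract the known hyperplane $e_1$ from the fits, and decode each sign from the corresponding coordinate. If the expected fraction of errors is $\nu\le1/2$, the binary Fano inequality shows that the information is at least $2pd(1/2-\nu)^2$. Thus $\nu\ge1/4$.

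Each wrong sign costs at least $1/p$ in squared error. The root mean squared error per task is therefore at least $\frac12\sqrt{d/p}$ after rounding, and at least $\frac14\sqrt{d/p}$ before it. Summing over $\lfloor d/p\rfloor$ disjoint choices of tasks gives expected squared error at least $d^2/(32p)\gtrsim k^4$.

For an affine estimator, the expected error depends only on the mean and covariance of the prior. The covariance is $I/p$ on a subspace of dimension at least $d^2/2$. Replacing the prior by a Gaussian with the same moments, as in [Donoho *et al.*, 1990], gives the lower bound $d^2/(2(p+1))\gtrsim k^4$.

**Remark 2.** *The norm bound in Definition 1 has only a logarithmic effect here. Suppose $\|\hat w_0\|\le B$ is allowed, with $B\ge1$. The net then has at most $(1+8B\sqrt p)^d$ points, and the analogue of (12) holds for some $p$ of order $\log(2B)$. Provided $p\le d$, the same proof gives risk $\gtrsim k^4/\log(2B)$.*

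### 4.3 Feature learning

Under the same prior, all $N=T-d$ poor tasks have $v_t=e_1$. A feature learning method applies one matrix $Q$ to all their outputs. However $Q$ is chosen, the first coordinates of their fits form a vector in the row space of their $d\times N$ output matrix. The squared error is at least the squared distance from $\mathbf 1\in\mathbb R^N$ to that space.

The first row is $\mathbf 1+g$, where $g$ and the other $d-1$ rows are independent standard Gaussian vectors. Project $\mathbf 1$ and $g$ onto the orthogonal complement of those other rows, obtaining $x$ and $g'$. Let $g''$ be the component of $g'$ orthogonal to $x$. The squared distance is

$$\frac{\|x\|^2\|g''\|^2}{\|x+g'\|^2}.$$

Here $\mathbb E\|\mathbf 1-x\|^2=d-1$, $\|g''\|^2\sim\chi^2_{N-d}$ and $\mathbb E\|x+g'\|^2\le2N$. For large $k$, with probability at least $1/2$, both factors in the numerator are at least $N/2$ and the denominator is at most $8N$. The expected squared error is therefore at least $N/64\gtrsim k^4$.

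Finally, consider a sign-equivariant estimator and a poor task $t$. Given the other outputs, $\hat\theta_t$ is an odd function of $Y_t$. Its expected squared error is thus the same for the means $e_1$ and $-e_1$. Any test between these means has average error probability at least $\Pr(N(0,1)>1)>0.15$. Applying this to the sign of the first fitted coordinate gives total expected squared error at least $0.15N$. This completes the proof of Theorem 4. ∎

**Remark 3.** *On this dataset $R^*\lesssim k^3$ and $R_M\gtrsim k^4$, so the exponent $4/3$ in Theorem 2 cannot be lowered. Also $R_F\gtrsim T$ for fixed $k,q$ and arbitrarily large $T$, so the term $T$ in Theorem 3 is necessary.*

## 5 Conclusion

For fixed-design Gaussian regression over the MFJL class, the largest gain over the better of model learning and feature learning is of order $\min\{\kappa,T^{1/4}\}$. Sharing both kinds of information can therefore be necessary, as Li et al. proposed, and their constrained estimator attains the largest possible order on a suitably imbalanced dataset. With common inputs, the gain is bounded by a constant.

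These statements concern worst-case prediction error and the best members of the two families. They do not limit the gain over a particular baseline or at a particular parameter matrix. The comparison methods of Section 3 use the inputs and radii, and we do not claim that they can be constructed in polynomial time.
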